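\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
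\DeclareMathOperator{\anc}{anc}

\title{Solving Zero-Sum Games with a Near-Optimal Number\\ of Payoff Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many expected payoffs $y^\top Ax$ must be observed to find an
$\epsilon$-Nash equilibrium of a zero-sum game with payoff matrix
$A\in[-1,1]^{m\times n}$. We give a randomized algorithm that uses
$\tilde O(m+n+\sqrt{m+n}/\epsilon)$ such queries. For every
$\epsilon\ge(m+n)^{-1/2}$ this is, up to polylogarithmic factors, the amount of
data in a \emph{single} matrix-vector product. By comparison, the near-optimal
matrix-vector algorithm of Karmarkar, O'Carroll, and Sidford reads
$\tilde O((m+n)\epsilon^{-2/3})$ numbers. For square games we prove a matching
lower bound, which holds against randomized algorithms making arbitrary
adaptive linear measurements of $A$ with exact answers. The payoff query
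complexity of $n\times n$ games is therefore
$\tilde\Theta(\min\{n^2,\;n+\sqrt n/\epsilon\})$ for all $\epsilon\le1/10$. The
lower bound rests on a new result in linear algebra: approximating the null
vector of a $(k-1)\times k$ Gaussian matrix takes $\tilde\Omega(k^2)$ adaptive
linear measurements.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the amount of information needed to solve the zero-sum game
\begin{equation}\label{eq:game}
\min_{x\in\Delta^n}\max_{y\in\Delta^m}y^\top Ax,
\end{equation}
where $\Delta^k$ is the probability simplex in $\R^k$ and
$A\in[-1,1]^{m\times n}$ is unknown. The most basic observation one can make
about a game is the expected payoff $y^\top Ax$ of a pair of mixed strategies.
We call this a \emph{payoff query}.

First-order methods make their observations in bundles. A matrix-vector query
returns $(Ax,A^\top y)$, which amounts to $m+n$ payoff queries. The methods of
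Nemirovski \cite{Nem04} and Nesterov \cite{Nes05} find an $\epsilon$-Nash
equilibrium with $\tilde O(\epsilon^{-1})$ matrix-vector
queries.\footnote{The notation $\tilde O,\tilde\Omega,\tilde\Theta$ suppresses
polylogarithmic factors in $m$, $n$, and $1/\epsilon$.} This bound stood for two
decades, until Karmarkar, O'Carroll, and Sidford \cite{KOS25} lowered it to
$\tilde O(\epsilon^{-8/9})$. They later obtained $\tilde O(\epsilon^{-2/3})$
\cite{KOS26}, matching the lower bound of Kornowski and Shamir \cite{KS}.

These results settle the number of bundles, but they do not say how much of each
bundle is needed. To our knowledge, the best bound on the number of payoffs is
the one they imply, $\tilde O((m+n)\epsilon^{-2/3})$, or $mn$ if that is
smaller. In this bound every gain in accuracy is paid for once per action.
\begin{center}
\emph{How many payoffs must be observed to find an $\epsilon$-Nash equilibrium?}
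\end{center}

We answer this question up to polylogarithmic factors for square games. The
answer has three regimes, and none of them has the exponent $2/3$:
\[
\begin{array}{c|ccc}
\text{accuracy}& n^{-1/2}\le\epsilon\le 1/10 & n^{-3/2}\le\epsilon\le n^{-1/2}
& \epsilon\le n^{-3/2}\\\hline
\text{previous upper bound}& n\epsilon^{-2/3}& n\epsilon^{-2/3}& n^2\\
\text{this paper (upper and lower bound)}& n&\sqrt n/\epsilon& n^2
\end{array}
\]
In particular, accuracy $n^{-1/2}$ costs essentially no more than accuracy
$1/10$.

\subsection{Our results}

\begin{definition}[$\epsilon$-solution]
A pair $(x,y)\in\Delta^n\times\Delta^m$ is an \emph{$\epsilon$-solution} of
\eqref{eq:game} if $\max_i[Ax]_i-\min_j[A^\top y]_j\le\epsilon$.
\end{definition}

\begin{definition}[Oracles]
A \emph{payoff query} at $(x,y)\in\Delta^n\times\Delta^m$ returns $y^\top Ax$.
A \emph{linear measurement} at $Z\in\R^{m\times n}$ returns
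$\sum_{i,j}Z_{ij}A_{ij}$. Queries may be chosen adaptively.
\end{definition}

Our algorithm uses the weaker oracle and our lower bound allows the stronger
one.

\paragraph{Upper bound.}
\begin{theorem}\label{thm:upper}
For $\epsilon\in(0,1]$ there is a randomized algorithm that makes
$\tilde O(m+n+\sqrt{m+n}/\epsilon)$ payoff queries and returns an
$\epsilon$-solution with probability at least $2/3$. This remains true if each
answer has an adversarial error of at most $(\epsilon/(m+n))^{C}$, for an
absolute constant $C$.
\end{theorem}

Since $O(\log((m+n)/\epsilon))$ bits of each answer suffice, the theorem also
bounds communication.

\begin{corollary}\label{cor:comm}
Suppose several parties share random bits, each holds a matrix in
$[-1,1]^{m\times n}$, and $A$ is the average of these matrices. With probability
at least $2/3$ they can find an $\epsilon$-solution while each broadcasts
$\tilde O(m+n+\sqrt{m+n}/\epsilon)$ bits.
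\end{corollary}

\paragraph{Lower bound.} By exchanging the players we may assume $m\ge n$.

\begin{theorem}\label{thm:lower}
Let $m\ge n$, let $m$ exceed an absolute constant, and let $\epsilon\le1/10$.
Suppose a randomized algorithm makes at most $Q$ exact linear measurements and,
for every $A\in[-1,1]^{m\times n}$, returns an $\epsilon$-solution with
probability at least $2/3$. Then
$Q=\tilde\Omega(m+\min\{n^2,\sqrt n/\epsilon\})$.
\end{theorem}

Reading all of $A$ takes $mn$ payoff queries, so the two theorems give the
following.

\begin{corollary}
For $\epsilon\le1/10$, the randomized payoff query complexity of $n\times n$
games is $\tilde\Theta(\min\{n^2,\;n+\sqrt n/\epsilon\})$. For $m\times n$ games
with $(m+n)^{-1/2}\le\epsilon\le1/10$ it is $\tilde\Theta(m+n)$.
\end{corollary}

Taking $m=n\approx\epsilon^{-2/3}$ in Theorem~\ref{thm:lower} recovers the
$\tilde\Omega(\epsilon^{-2/3})$ matrix-vector lower bound as a special case.

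\paragraph{Null vectors.} The core of Theorem~\ref{thm:lower} is the following
direct-sum statement. We write $\nu(F)$ for a unit null vector of a full-rank
matrix $F\in\R^{(k-1)\times k}$; its sign never matters.

\begin{theorem}\label{thm:null}
There are constants $c,k_0>0$ such that the following holds for all $k\ge k_0$
and $p\ge1$. Let $X_1,\dots,X_p\in\R^{(k-1)\times k}$ have independent standard
Gaussian entries. Suppose an algorithm makes at most $cpk^2/\log^3k$ adaptive
linear measurements of the tuple $(X_1,\dots,X_p)$ and outputs unit vectors
$z_1,\dots,z_p$. Then the expected number of indices $b$ with
$|\langle z_b,\nu(X_b)\rangle|\ge1/2$ is at most $p/50$.
\end{theorem}

\subsection{Additional related work}

\paragraph{Other oracle models.} Grigoriadis and Khachiyan \cite{GK95} solve
\eqref{eq:game} after reading $\tilde O((m+n)\epsilon^{-2})$ entries of $A$.
Queries to pure strategy profiles are studied for many classes of games in
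\cite{FGGS15}. For general matrix problems, queries of the form $y^\top Ax$ are
known as vector-matrix-vector queries \cite{RWZ20}. In the matrix-vector model,
Wu and Fang \cite{WF26} prove lower bounds against randomized algorithms, and
\cite{KOS26b} improves work and depth for ball-simplex games.

\paragraph{Lazily maintained weights.} Sampling with the help of approximate
weights appears in \cite{BGJST23,CJJS24}. Interior point methods such as
\cite{BLSS20} use heavy-hitter sketches at dyadic time scales to find the slacks
that have moved. We use both ideas. Our contribution on this side is a
first-order method whose weights move so little that tracking all of them is as
cheap as reading them polylogarithmically many times.

\paragraph{Lower bounds in linear algebra.} Braverman, Hazan, Simchowitz, and
Woodworth \cite{BHSW20} show that approximating the least eigenvalue of a
$k\times k$ Wishart matrix takes $\Omega(k)$ matrix-vector products. Their proof
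uses the fact that the unexplored Schur complement is again Wishart. We also
pass to Schur complements, but general measurements destroy this invariance.
Kacham and Woodruff \cite{KW23} bound the number of rounds of general linear
measurements needed for low-rank matrix recovery.

\subsection{Directions for future work}

Our bounds do not match for very unbalanced games at high accuracy. When
$m\gg n$ and $\epsilon\ll m^{-1/2}$, the upper bound contains $\sqrt m/\epsilon$
and the lower bound only $\sqrt n/\epsilon$. We also leave open the
deterministic payoff query complexity, and whether Corollary~\ref{cor:comm} is
optimal among all communication protocols. We count only queries and make no
claim about running time.

\subsection{Overview of approach}

\paragraph{One query per step.} After symmetrization, the task is to find
$z\in\Delta^d$ with $Kz\le\epsilon\one$, where $K$ is skew-symmetric and
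$d=m+n+1$. The method of \cite{GK95} keeps a vector $w$ and repeatedly
increments a coordinate $i$ drawn with probability proportional to
$\exp([Kw]_i)$. If all these weights were known up to a constant factor,
importance sampling would implement a step with a single query. The difficulty
is keeping $d$ approximate weights up to date.

\paragraph{Making the weights move slowly.} Our starting point is the
\emph{movement bound} of \cite{KOS25}: because regret against a monotone operator
is nonnegative, the divergences between consecutive proximal points sum to
$\tilde O(1)$. We need such a bound for a stochastic method, at all time scales
at once, and for light coordinates as well as heavy ones.

Two changes achieve this. First, at the end of each dyadic time interval we
average the iterate with the iterate from the start of that interval. This is an
explicit counterpart of the prox multi-point method of \cite{KOS26}, and it
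resembles Lookahead \cite{Chav21}. Averaging lowers a convex energy by a Jensen
gap, and the energy is bounded below, so the gaps sum to $\tilde O(1)$. Second,
we give the exponential potential a logarithmic tail, in the spirit of mixing
entropy with a log-barrier \cite{BCL18}. Then every coordinate whose weight
changes by a constant factor contributes $\Omega(1/d)$ to a gap. Hence there are
only $\tilde O(d)$ such changes in the whole run, and group testing locates each
with $\tilde O(1)$ queries.

The stored weights also serve as a control variate, as in variance reduction for
matrix games \cite{CJST19}. The Jensen gaps pay for the remaining variance when
the step size is $\tilde\Theta(d^{-1/2})$. This gives the term
$\sqrt d/\epsilon$.

\paragraph{The lower bound.} After adaptive linear measurements, a Gaussian
matrix is still Gaussian, but with a covariance of the algorithm's choosing. Call
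the covariance \emph{flat} if every row direction and column direction retains
almost all of its variance. We show that under a flat covariance, the suitably
reweighted law of the null vector is essentially even and strongly log-concave.
So the null vector has squared overlap $\tilde O(1/k)$ with any given direction.

To keep the covariance flat, we reveal whole rows and columns whenever they
become too well measured, and eliminate them. A log-determinant potential shows
that $Q$ measurements cause only $\tilde O(Q/k)$ eliminations. Each uncovers a
$\tilde O(1/k)$ fraction of the null vector, so $Q=\tilde\Omega(k^2)$. Finally,
we embed $\Theta(n/k)$ independent copies of this problem in an $n\times n$ game
at accuracy $\tilde\Theta(1/(k\sqrt n))$.

\paragraph{Paper organization.} Section~\ref{sec:prelim} collects notation and
standard facts. Sections~\ref{sec:alg} and~\ref{sec:impl} prove
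Theorem~\ref{thm:upper}. Section~\ref{sec:null} proves Theorem~\ref{thm:null},
and Section~\ref{sec:games} deduces Theorem~\ref{thm:lower}. Two routine proofs
are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General notation.} We write $[z]_i$ for a coordinate, $e_i$ for a
basis vector, $\one$ for the all-ones vector, and $\ind$ for an indicator. The
norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The
relation $a\approx_c b$ means $b/c\le a\le cb$ entrywise. Logarithms are natural.
For full-rank $F\in\R^{(k-1)\times k}$, we write $F^+$ for the pseudoinverse and
set $\vol(F)=\det(FF^\top)^{1/2}$. The notation $o(1)$ refers to $k\to\infty$ and
is uniform in all other parameters.

\paragraph{Symmetric games.} We use a quantitative form of the symmetrization of
Gale, Kuhn, and Tucker \cite{GKT50}, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sym}
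Let $\epsilon\in(0,1]$, $d=m+n+1$, $A'=(A+3\one\one^\top)/4$, and
\[
K=\begin{pmatrix}0&A'&-\one\\-A'^\top&0&\one\\ \one^\top&-\one^\top&0\end{pmatrix}
\in[-1,1]^{d\times d}.
\]
If $z=(y,x,s)\in\Delta^d$ satisfies $Kz\le(\epsilon/60)\one$, then
$(x/\|x\|_1,\,y/\|y\|_1)$ is an $\epsilon$-solution.
\end{lemma}

For $a,b\in\R^d$, the \emph{bilinear query} $a^\top Kb$ costs at most eight
payoff queries: split the vectors into positive and negative parts and normalize.

\paragraph{Probabilistic tools.} The following facts are used only in the lower
bounds.

\begin{fact}[Gaussian conditioning]\label{fact:cond}
Suppose linear functionals of a standard Gaussian vector are revealed one at a
time, each chosen as a function of the earlier values. Given the values, the
vector is Gaussian, and its covariance is the orthogonal projection onto the
common kernel of the functionals.
\end{fact}

\begin{fact}[Concentration \cite{BL00,Led01}]\label{fact:conc}
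Consider a probability density proportional to $e^{-U}$ on a convex subset of
$\R^k$, where $\nabla^2U\succeq\lambda I$. A $1$-Lipschitz function deviates from
its mean by at least $t$ with probability at most $2e^{-\lambda t^2/2}$.
\end{fact}

\begin{fact}[{Gaussian series \cite[Theorem 4.1.1]{Tro15}}]\label{fact:series}
For $Z_i\in\R^{d_1\times d_2}$ and independent standard Gaussians $\gamma_i$, we
have $\E\|\sum_i\gamma_iZ_i\|\le\sqrt{2v\log(d_1+d_2)}$, where
$v=\max\{\|\sum_iZ_iZ_i^\top\|,\|\sum_iZ_i^\top Z_i\|\}$.
\end{fact}

\begin{fact}[{Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW08}}]
\label{fact:bp}
Let $F\in\R^{(k-1)\times k}$ be a nondegenerate Gaussian matrix, and let
$\varrho(x)$ be the density of $Fx$ at $0$. There is a constant $c_k$, depending
only on $k$, such that for all even measurable $\Theta\ge0$,
\[
\E\big[\Theta(\nu(F))/\vol(F)\big]=c_k\int_{\|x\|=1}\Theta(x)\varrho(x)\,dx .
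\]
\end{fact}

The next lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $G\in\R^{(k-1)\times k}$ be standard Gaussian.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, we have $\|G^+\|_F\le\sqrt k\log k$,
$\|e_1^\top G^+\|\le\log^2k$, and $|[\nu(G)]_1|\le(\log k)/\sqrt k$.
\item[(ii)] $\E[\vol(G)]\cdot\E[(1+2k\|G\|_F)/\vol(G)]\le6k^{5/2}$.
\end{enumerate}
\end{lemma}

\section{Multiplicative weights with dyadic averaging}\label{sec:alg}

In this section and the next, $K\in[-1,1]^{d\times d}$ is skew-symmetric,
$d\ge3$, and we seek $z\in\Delta^d$ with $Kz\le\epsilon\one$. Here we analyze the
method assuming that it is told which weights have moved.
Section~\ref{sec:impl} shows how to find them.

\subsection{The potential}

Define
\[
\phi(a)=\begin{cases}e^a-1,&a\ge0,\\-\log(1-a),&a\le0,\end{cases}\qquad
H(w)=\frac1d\sum_{i}\phi([Kw]_i),\qquad [g(w)]_i=\frac1d\phi'([Kw]_i).
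\]
We call $g(w)$ the \emph{weights} at $w$. The function $H$ is convex and
$\nabla H(w)=K^\top g(w)$. Let $V_w(w')=H(w')-H(w)-\nabla H(w)^\top(w'-w)$ be its
Bregman divergence. With $\psi=\log\phi'$ one checks that
\[
\psi'=\min\{1,\phi'\},\qquad
\phi''=\phi'\psi'=\max\{1,\phi'\}(\psi')^2 .
\]
In particular $\psi$ is $1$-Lipschitz and $\phi''\le\phi'$.

\begin{lemma}\label{lem:pot}
For $w,w'\in\R^d$ let $\rho_i=\min\{1,|\log([g(w)]_i/[g(w')]_i)|\}$. Then
\begin{equation}\label{eq:breg}
\sum_i\max\{1/d,\,[g(w)]_i,\,[g(w')]_i\}\,\rho_i^2\le110\,V_w(w').
\end{equation}
Moreover, $\psi'([Kw]_i)\,|[K(w'-w)]_i|$ is at least $\rho_i/e$, and it is at most
$e\rho_i$ if $\rho_i<1$.
\end{lemma}

\begin{proof}
Let $a=[Kw]_i$, $b=[Kw']_i$, and $a_0\in\{a,b\}$. Let $J$ be the interval between
$a$ and $b$ that has $a_0$ as an endpoint and on which $\psi$ varies by exactly
$\rho_i$. On $J$ we have $\phi'\approx_e\phi'(a_0)$ and
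$\psi'\approx_e\psi'(a_0)$. Hence $|J|\,\psi'(a_0)\approx_e\rho_i$, and taking
$a_0=a$ gives the last claim. Also
\[
\phi(b)-\phi(a)-\phi'(a)(b-a)\ge\int_J|b-r|\,\phi''(r)\,dr
\ge\frac{|J|^2\phi''(a_0)}{2e^2}\ge\frac{\rho_i^2\max\{1,\phi'(a_0)\}}{2e^4}.
\]
Choose the better endpoint $a_0$, average over $i$, and use $2e^4<110$.
\end{proof}

\subsection{The algorithm}

For an integer $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing
$t$, and let $t^-=t-2^{\ell(t)}$. Let $\anc(t)$ be the set of nonzero terms of
$t,t^-,(t^-)^-,\dots$, with $\anc(0)=\emptyset$. Then $s\in\anc(t)$ exactly when
$s\le t<s+2^{\ell(s)}$.

Fix a small constant $c>0$ and then a large constant $C$. Let $L\ge2$ be the
least integer with $2^L\ge CL^3(d+\sqrt d/\epsilon)$, and set
\[
T=2^L=\tilde O(d+\sqrt d/\epsilon),\qquad \eta=\frac{c}{\sqrt{dL}}\le\frac1{10},
\qquad\Lambda=2\log(100d)=O(L).
\]
Note that $|\anc(t)|\le L$ for $t\le T$.

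Algorithm~\ref{alg} keeps iterates $w_t$ and stored weights $h_t$. It uses the
stored weight of coordinate $i$ as a control variate only once $i\in I_t$, that
is, once enough sampling probability has accumulated on $i$. This delay keeps
the output nonnegative. Write
\[
\lambda_{t,i}=\log\frac{[g(w_t)]_i}{[g(w_{t^-})]_i},\qquad
\mu_t=V_{w_t}(w_{t^-}),\qquad \theta_t=\sum_{i\notin I_t}[q_t]_i .
\]

\begin{definition}[Valid set]
A set $S_t\subseteq[d]$ is \emph{valid} if it contains every $i$ with
$|\lambda_{t,i}|>1/(10L)$, and equals $[d]$ whenever $2^{\ell(t)}\ge d$.
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Multiplicative weights with dyadic averaging}\label{alg}
$w_0\gets0$ and $h_0\gets g(0)=\one/d$\;
\For{$t=1,\dots,T$}{
$q_t\gets h_{t-1}/\|h_{t-1}\|_1$ and
$I_t\gets\{i:\sum_{s<t}[q_s]_i\ge\Lambda\}$\;
$u_t\gets w_{t-1}+\eta\sum_{i\in I_t}[q_t]_ie_i$\;
Sample $i_t\sim q_t$ and set
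$\xi_t\gets[g(u_t)]_{i_t}/[h_{t-1}]_{i_t}-\ind\{i_t\in I_t\}$\;
$v_t\gets u_t+\eta\xi_te_{i_t}$\;
$w_t\gets\frac1{\ell(t)+2}\big(v_t+\sum_{j=0}^{\ell(t)}w_{t-2^j}\big)$\;
Find a valid set $S_t$\;
$[h_t]_i\gets[g(w_t)]_i$ for $i\in S_t$, and $[h_t]_i\gets[h_{t^-}]_i$ for
$i\notin S_t$\;}
\Return{$w_T/\one^\top w_T$}
\end{algorithm}

The results of this section hold for any rule that chooses a valid $S_t$ from the
past and fresh randomness.

For a coordinate $i$, cut the list $t,t^-,\dots$ just before the first term $s$
with $s=0$ or $i\in S_s$, and call the result $\cA_i(t)\subseteq\anc(t)$. By
construction,
\begin{equation}\label{eq:chain}
\log\frac{[g(w_t)]_i}{[h_t]_i}=\sum_{s\in\cA_i(t)}\lambda_{s,i}.
\end{equation}
Every $s\in\cA_i(t)$ has $|\lambda_{s,i}|\le1/(10L)$, $2^{\ell(s)}<d$, and
$[h_s]_i=[h_t]_i$. Since $\psi$ is $1$-Lipschitz and
$\|K(u_t-w_{t-1})\|_\infty\le\eta$, we obtain
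\begin{equation}\label{eq:close}
h_t\approx_{e^{0.1}}g(w_t),\qquad
\frac{[g(u_t)]_i}{[h_{t-1}]_i}\in[e^{-0.2},e^{0.2}]\subset\Big[\frac34,\frac54\Big].
\end{equation}
Thus $|\xi_t|\le5/4$, and $\|w_t\|_1\le3\eta t$ by induction. The definition of
$I_t$ gives
\begin{equation}\label{eq:theta}
\sum_{t\le T}\theta_t\le d(\Lambda+1).
\end{equation}

It is convenient to associate with time $t$ the $L+2$ \emph{registers}
\[
w_t\qquad\text{and}\qquad w_{2^j\lfloor t/2^j\rfloor}\quad(j=0,\dots,L).
\]
Step $t$ first changes the leading register from $w_{t-1}$ to $v_t$. It then
replaces that register and those with $j\le\ell(t)$, which hold $w_{t-2^j}$, by
their average $w_t$. Averaging preserves the sum of the registers, and at time
$T$ they all equal $w_T$. Hence
\begin{equation}\label{eq:sum}
(L+2)\,w_T=\sum_{t\le T}(v_t-w_{t-1}).
\end{equation}

\subsection{Movement bound}

Define the \emph{energy} $E_t$ to be $1$ plus the sum of $H(w)+L$ over the
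registers $w$ at time $t$. Then $E_0=(L+1)^2$. For $a\ge-T$ we have
$\phi(a)+L\ge0$ and $\phi'(a)\le1+L+\phi(a)$. As $\|Kw_s\|_\infty\le T$ for all
$s$, it follows that
\begin{equation}\label{eq:mass}
\|g(w_t)\|_1\le E_t .
\end{equation}
We first bound the variance of a step by the recent movement.

\begin{lemma}\label{lem:var}
Let $\bar\mu_t$ be the sum of $\mu_s$ over $s\in\anc(t-1)$ with $2^{\ell(s)}<d$.
Then $\sum_t\bar\mu_t\le d\sum_t\mu_t$, and
\[
\sum_i[h_{t-1}]_i\Big(\frac{[g(u_t)]_i}{[h_{t-1}]_i}-1\Big)^2
\le440(L+1)\big(V_{u_t}(w_{t-1})+\bar\mu_t\big).
\]
\end{lemma}

\begin{proof}
Each $s$ lies in $\anc(t-1)$ for at most $2^{\ell(s)}$ values of $t$, which gives
the first claim. For the second, use $(e^a-1)^2\le2a^2$ for $|a|\le1/4$, then
\eqref{eq:chain} and Cauchy--Schwarz. The $i$-th term is at most
\[
2(L+1)\,[h_{t-1}]_i\Big(\log^2\frac{[g(u_t)]_i}{[g(w_{t-1})]_i}
+\sum_{s\in\cA_i(t-1)}\lambda_{s,i}^2\Big).
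\]
Each logarithm here has absolute value below $1$. By \eqref{eq:close},
$[h_{t-1}]_i\le2[g(u_t)]_i$, and $[h_{t-1}]_i=[h_s]_i\le2[g(w_s)]_i$ for
$s\in\cA_i(t-1)$. Sum over $i$ and apply \eqref{eq:breg}.
\end{proof}

\begin{lemma}[Movement bound]\label{lem:move}
$\E\big[E_T+\frac12\sum_{t\le T}\mu_t\big]\le e(L+1)^2$.
\end{lemma}

\begin{proof}
Replacing several registers by their average $w_t$ lowers the energy by the sum
of $V_{w_t}(w)$ over their old values $w$. One of these values is $w_{t^-}$, so
\begin{equation}\label{eq:jensen}
E_t+\mu_t\le E_{t-1}+H(v_t)-H(w_{t-1}).
\end{equation}
Expand $H$ around $u_t$ in both directions. Since $\phi''\le\phi'$, and $\phi'$
changes by a factor of at most $2$ between $Ku_t$ and $Kv_t$,
\[
H(v_t)-H(w_{t-1})\le\nabla H(u_t)^\top(v_t-w_{t-1})-V_{u_t}(w_{t-1})
+\eta^2\xi_t^2\|g(u_t)\|_1 .
\]
Let $\E_t$ denote expectation given everything before $i_t$ is drawn. Then
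$\E_t[v_t-w_{t-1}]=\eta\,g(u_t)/\|h_{t-1}\|_1$. The linear term therefore has
mean zero, because $g(u_t)^\top Kg(u_t)=0$.

For the quadratic term, separate $i_t\in I_t$ from $i_t\notin I_t$. By
\eqref{eq:close} and \eqref{eq:mass},
\[
\|g(u_t)\|_1\,\E_t\xi_t^2\le
\frac54\sum_i[h_{t-1}]_i\Big(\frac{[g(u_t)]_i}{[h_{t-1}]_i}-1\Big)^2
+3\theta_tE_{t-1}.
\]
Choose $c$ so small that $550(L+1)\eta^2\le1/(2ed)$ and
$3\eta^2d(\Lambda+1)\le1/2$. Put $a_t=3\eta^2\theta_t$. Combining the last two
displays with \eqref{eq:jensen} and Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:step}
\E_t[E_t+\mu_t]\le(1+a_t)E_{t-1}+\frac{\bar\mu_t}{2ed}.
\end{equation}
By \eqref{eq:theta}, $\sum_ta_t\le1/2$; we use only that this sum is at most $1$.
The factor $\pi_t=\prod_{s\le t}(1+a_s)^{-1}$ thus lies in $[1/e,1]$, and it is
determined before $i_t$ is drawn. Multiply \eqref{eq:step} by $\pi_t$, take
expectations, and telescope:
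\[
\frac1e\,\E\Big[E_T+\sum_t\mu_t\Big]\le E_0+\frac1{2ed}\,\E\sum_t\bar\mu_t
\le(L+1)^2+\frac1{2e}\,\E\sum_t\mu_t .
\]
All these variables are bounded, so we may rearrange.
\end{proof}

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
With probability at least $0.89$, we have $\sum_t\mu_t=O(L^2)$ and
Algorithm~\ref{alg} returns $z\in\Delta^d$ with $Kz\le\epsilon\one$.
\end{lemma}

\begin{proof}
\emph{Nonnegativity.} Fix $i$ and write $Z_t=[v_t-w_{t-1}]_i/\eta$ and
$q=[q_t]_i$. If $i\notin I_t$, then $Z_t\ge\frac34\ind\{i_t=i\}$, so
$\E_te^{-Z_t}\le1-q(1-e^{-3/4})\le e^{-q/2}$. If $i\in I_t$, then
$Z_t\ge q-\frac14\ind\{i_t=i\}$, so
$\E_te^{-Z_t}\le e^{-q}(1+q(e^{1/4}-1))\le e^{-q/2}$. Hence
\[
\E\exp\Big(\sum_t\big([q_t]_i/2-Z_t\big)\Big)\le1.
\]
If $\sum_tZ_t<0$, then $i\in I_t$ for some $t$, and so $\sum_t[q_t]_i\ge\Lambda$.
By Markov's inequality this has probability at most $e^{-\Lambda/2}=1/(100d)$.
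By \eqref{eq:sum}, $w_T\ge0$ with probability at least $0.99$.

\emph{Accuracy.} Since $\xi_t\ge-1/4$, we have
$\one^\top(v_t-w_{t-1})\ge\eta(3/4-\theta_t)$. For large $C$, \eqref{eq:theta} and
\eqref{eq:sum} then give $\one^\top w_T\ge\eta T/(2(L+2))$. By
Lemma~\ref{lem:move}, with probability at least $0.9$ we have
$E_T+\frac12\sum_t\mu_t\le10e(L+1)^2$. In that case \eqref{eq:mass} gives
$\max_i[Kw_T]_i\le\log(dE_T)=O(L)$. Therefore
\[
\max_i[Kz]_i=O\big(L^2/(\eta T)\big)=O\big(L^{5/2}\sqrt d/T\big),
\]
which is at most $\epsilon$ for large $C$.
\end{proof}

\section{Implementation with payoff queries}\label{sec:impl}

Any single weight $[g(w)]_i$ costs one bilinear query. It remains to find valid
sets at a cost proportional to the movement.

\subsection{Finding the weights that moved}

We use hierarchical group testing, a standard way to find heavy hitters
\cite{CM05}.

\begin{lemma}\label{lem:hh}
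Suppose $S_1,\dots,S_{t-1}$ are valid and $2^{\ell(t)}<d$. There is a randomized
procedure which, with probability at least $1-1/(100T)$, finds a valid $S_t$ and
computes $h_t$ using $O(L+L^4d\mu_t)$ bilinear queries.
\end{lemma}

\begin{proof}
Define $\zeta\in\R^d$ by
$\zeta_i=\min\{1,d[h_{t^-}]_i\}\cdot[K(w_t-w_{t^-})]_i$. Any linear functional of
$\zeta$ costs one bilinear query. By \eqref{eq:close}, the first factor is within
$e^{0.1}$ of $\psi'([Kw_{t^-}]_i)$. With $\rho_i=\min\{1,|\lambda_{t,i}|\}$,
Lemma~\ref{lem:pot} therefore gives $|\zeta_i|\ge\rho_i/4$ and
$\min\{1,|\zeta_i|\}\le4\rho_i$. So it suffices to find all $i$ with
$|\zeta_i|\ge\tau:=1/(40L)$. By \eqref{eq:breg},
\begin{equation}\label{eq:zeta}
\sum_i\min\{1,\zeta_i^2\}=O(d\mu_t).
\end{equation}

To \emph{test} a set $J\subseteq[d]$, evaluate $\sum_{i\in J}s_i\zeta_i$ for $O(L)$
independent uniform sign vectors $s$. Accept if at least a third of the values
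have magnitude at least $\tau/2$. If some $i\in J$ has $|\zeta_i|\ge\tau$, each
magnitude is at least $\tau$ with probability at least $1/2$. If
$\sum_{i\in J}\zeta_i^2\le\tau^2/64$, each magnitude exceeds $\tau/4$ with
probability at most $1/4$. By Hoeffding's inequality, the test accepts in the
first case and rejects in the second, except with probability $1/(200dT)$.

Arrange $[d]$ as the leaves of a balanced binary tree. Test the root, and then
the children of each accepted node. Let $S_t$ be the set of accepted leaves, and
query their weights. If no test errs, then $S_t$ is valid. Moreover each accepted
node $J$ has $\sum_{i\in J}\min\{1,\zeta_i^2\}\ge\tau^2/64$. By \eqref{eq:zeta},
each of the $O(L)$ levels then has $O(L^2d\mu_t)$ accepted nodes.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:sym} and run Algorithm~\ref{alg} with accuracy
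$\epsilon/60$. When $2^{\ell(t)}\ge d$, query all $d$ weights; this happens at
most $T/d$ times. Otherwise use Lemma~\ref{lem:hh}.

Compare this with an ideal run in which every erroneous test is corrected. The
two runs coincide with probability at least $0.99$, and Lemma~\ref{lem:correct}
applies to the ideal one. So with probability at least $0.88$ the output is
correct and the number of queries is
\[
O\Big(LT+L^4d\sum_t\mu_t\Big)=O(LT+L^6d)=\tilde O(d+\sqrt d/\epsilon).
\]
We stop the algorithm if it exceeds this budget.

Now let each payoff have error at most $c'/(dT^2)$ for a small constant $c'$.
Every bilinear query $a^\top Kb$ that we make has $\|a\|_1\le d$ and
$\|b\|_1\le T$, so its error is at most $\omega=O(c'/T)$. The tests tolerate
errors below $\tau/4$. Each computed weight is within a factor $e^\omega$ of the
truth, so the exponents in \eqref{eq:close} grow by at most $2\omega$. All the
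numerical bounds we drew from \eqref{eq:close} have room for this.

Two estimates change. The bound in Lemma~\ref{lem:var} grows by
$O(\omega)\|h_{t-1}\|_1$. The linear term in the proof of Lemma~\ref{lem:move} has
mean $O(\omega)\|g(u_t)\|_1$ in place of zero, since
$\|\nabla H\|_\infty\le\|g\|_1$. By \eqref{eq:mass}, inequality \eqref{eq:step}
then holds with $a_t$ increased by $O(\omega)$. For small $c'$ we still have
$\sum_ta_t\le1$, and the rest of the analysis is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
All parties simulate the algorithm with the shared random bits. To answer a
payoff query, each broadcasts the payoff of its own matrix to
$O(\log((m+n)/\epsilon))$ bits, and all take the average.
\end{proof}

\section{Lower bound for finding null vectors}\label{sec:null}

In this section we prove Theorem~\ref{thm:null}. Section~\ref{sec:static} treats
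a single Gaussian distribution with flat covariance.
Section~\ref{sec:pivot} reduces an adaptive algorithm to that case.

\subsection{Delocalization under a flat covariance}\label{sec:static}

\begin{lemma}\label{lem:static}
There is a constant $c_0>0$ such that the following holds for all large $k$, with
$\alpha=c_0/\log k$. Let $F\in\R^{(k-1)\times k}$ be Gaussian with mean $M$ and
covariance operator $\cC$. Suppose that
\begin{enumerate}
\item[(a)] $k^{-5}I\preceq\cC\preceq I$;
\item[(b)] $\tr\Cov(Fv)\ge k-1-\alpha k$ and $\tr\Cov(F^\top u)\ge k-\alpha k$ for
all unit vectors $v,u$;
\item[(c)] the singular values $\sigma_i$ of $M$ satisfy
$\sum_i\min\{1,\sigma_i^2/k\}\le\alpha k$.
\end{enumerate}
Then for every unit vector $v\in\R^k$,
\[
\E\left[\frac{\ind\{\langle\nu(F),v\rangle^2>64(\log k)/k\}}{\vol(F)}\right]
\le k^{-6}\;\E\left[\frac1{\vol(F)}\right].
\]
\end{lemma}

\begin{proof}
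\emph{Step 1: an explicit density.} Write $I-\cC=\sum_aB_a\otimes B_a$ with at
most $k^2$ matrices $B_a$. Let $\cB(x)$ be the matrix with columns $B_ax$, which
is linear in $x$, and let $\Gamma_x=\cB(x)\cB(x)^\top$. Then
$\Cov(Fx)=\|x\|^2I-\Gamma_x$. Conditions (a) and (b) give
\begin{equation}\label{eq:B}
\|\cB(x)\|^2\le(1-k^{-5})\|x\|^2,\qquad\|\cB(x)\|_F^2\le\alpha k\|x\|^2,\qquad
\sum_aB_aB_a^\top\preceq\alpha kI .
\end{equation}
Fix a smooth $\vartheta:[0,4]\to[1/4,4]$ with $\vartheta(r)\ge r$ everywhere and
$\vartheta(r)=r$ for $r\ge1/2$. On the ball $\cD=\{\|x\|\le2\}$ define
\begin{gather*}
s=\vartheta(\|x\|^2),\qquad P=\Gamma_x/s,\qquad R=(sI-\Gamma_x)^{-1},\\
2U(x)=k\|x\|^2+\log\det(I-P)+(Mx)^\top R\,(Mx).
\end{gather*}
For $\Omega\subseteq\cD$ let $W(\Omega)=\int_\Omega e^{-U}$. On the shell
$\cS=\{1/2\le\|x\|^2\le4\}$, the function $e^{-U(x)}$ is a constant multiple of
$e^{-k\|x\|^2/2}\varrho(x/\|x\|)$, with $\varrho$ as in Fact~\ref{fact:bp}. By that
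fact, it suffices to prove $W(\cS')\le k^{-6}W(\cS)$, where
\[
\cS'=\{x\in\cS:\langle x,v\rangle^2>64\|x\|^2(\log k)/k\}.
\]

\emph{Step 2: strong convexity on a convex set.} For a small constant $c_1>0$ let
\[
\cK=\{x\in\cD:\ \|\cB(x)\|\le1/4,\ \|Mx\|^2\le c_1k\}.
\]
This set is convex and symmetric. Fix $x\in\cK$, and let primes denote
derivatives along a unit vector $y$. We have $\|P\|\le1/4$ and
$I/4\preceq R\preceq6I$. Also $\Gamma_x'=\cB(y)\cB(x)^\top+\cB(x)\cB(y)^\top$ and
$\Gamma_x''=2\Gamma_y$, while $s',s''=O(1)$. By \eqref{eq:B}, the matrices
$P',P'',R',R''$ have spectral norm $O(1)$, and $P',P''$ have nuclear norm
$O(\alpha k)$. Therefore
\[
(\log\det(I-P))''=-\tr\big((I-P)^{-1}P''\big)-\tr\big(((I-P)^{-1}P')^2\big)
\ge-O(\alpha k).
\]
With $f=Mx$, completing the square in $\|f'\|$ gives
\[
(f^\top Rf)''=2f'^\top Rf'+4f'^\top R'f+f^\top R''f\ge-O(\|f\|^2)\ge-O(c_1k).
\]
Fix $c_1$ small enough that $\nabla^2U\succeq(k/2)I$ on $\cK$ for large $k$. Since
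$U$ is even, the density proportional to $e^{-U}$ on $\cK$ has mean zero. Points
of $\cS'$ have $\langle x,v\rangle^2>32(\log k)/k$, so Fact~\ref{fact:conc} yields
\begin{equation}\label{eq:inside}
W(\cS'\cap\cK)\le2k^{-8}\,W(\cK).
\end{equation}

\emph{Step 3: the remaining mass is negligible.} Let $\cG=\cK\cap\cS$. For
$\lambda\in\{1/8,2\}$ put
\[
\gamma_\lambda(x)=\exp\big(-k\|x\|^2/2-\lambda\|Mx\|^2\big),\qquad
Z_\lambda=\int_{\R^k}\gamma_\lambda .
\]
Throughout $\cD$, the eigenvalues of $P$ lie in $[0,1-k^{-5}]$ and sum to at most
$\alpha k$. Hence $0\le-\log\det(I-P)\le O(\alpha k\log k)=O(c_0k)$. We also have
$R\succeq I/4$ on $\cD$ and $R\preceq4I$ on $\cG$. Thus
\[
e^{-U}\le e^{O(c_0k)}\gamma_{1/8}\ \text{ on }\cD,\qquad
e^{-U}\ge\gamma_2\ \text{ on }\cG .
\]
By (c), $Z_{1/8}/Z_2=\prod_i\big((k+4\sigma_i^2)/(k+\sigma_i^2/4)\big)^{1/2}
\le e^{O(\alpha k)}$.

Let $x$ have density $\gamma_\lambda/Z_\lambda$. It is a centered Gaussian with
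covariance $(kI+2\lambda M^\top M)^{-1}\preceq I/k$. By (c),
\[
1-O(\alpha)\le\E\|x\|^2\le1,\qquad\E\|Mx\|^2=O(\alpha k).
\]
By convexity, $\E\|\cB(x)\|$ can only increase if the covariance is raised to
$I/k$. Now $\sum_i\cB(e_i)\cB(e_i)^\top=\sum_aB_aB_a^\top\preceq\alpha kI$. Also
$\sum_i\cB(e_i)^\top\cB(e_i)$ is the Gram matrix of the $B_a$, whose norm is
$\|I-\cC\|\le1$. Fact~\ref{fact:series} gives
\[
\E\|\cB(x)\|=O(\sqrt{\alpha\log k})=O(\sqrt{c_0}),
\]
which is at most $1/8$ for small $c_0$.

As functions of an underlying standard Gaussian vector, $\|x\|$ and $\|\cB(x)\|$
are $k^{-1/2}$-Lipschitz and $\|Mx\|$ is $2$-Lipschitz. By Fact~\ref{fact:conc},
$\Pr[x\notin\cG]\le e^{-c_2k}$ for large $k$, where $c_2>0$ depends only on $c_1$.
Consequently $W(\cD\setminus\cG)\le e^{O(c_0k)-c_2k}Z_{1/8}$ and
$W(\cG)\ge Z_2/2$. Choosing $c_0$ small compared with $c_2$ gives
\[
W(\cD\setminus\cG)\le e^{-c_2k/2}\,W(\cG).
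\]
In particular $W(\cK)\le2W(\cG)$. Together with \eqref{eq:inside}, this yields
$W(\cS')\le(4k^{-8}+e^{-c_2k/2})W(\cG)\le k^{-6}W(\cS)$.
\end{proof}

\subsection{Keeping the covariance flat}\label{sec:pivot}

Consider an algorithm as in Theorem~\ref{thm:null} making $Q$ measurements. By
fixing its random bits we may take it to be deterministic. Let $\sigma=k^{-2}$ and
$\delta=c_3/\log k$ for a small constant $c_3>0$. Introduce independent standard
Gaussian matrices $Y_b$, which the algorithm never measures, and set
\[
G_b=\sqrt{1-\sigma^2}\,X_b+\sigma Y_b .
\]
Each $G_b$ is standard Gaussian.

For the analysis we reveal more than the algorithm asks for. We keep a list of
linear functionals of $(X_b,Y_b)_{b\le p}$. For each $b$ we also keep subspaces
$\cU_b\subseteq\R^{k-1}$ and $\cV_b\subseteq\R^k$ of equal dimension, initially
zero. The list consists of the algorithm's measurements and the entries of
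$G_b^\top u$ and $G_bv$ for $u\in\cU_b$ and $v\in\cV_b$.

The \emph{hidden block} of $G_b$ is its compression to
$\cU_b^\perp\times\cV_b^\perp$, written in orthonormal bases. Let $\cC$ be the joint
conditional covariance of all hidden blocks. By Fact~\ref{fact:cond}, $\cC$ is
determined by the list, without reference to the revealed values. The hidden
blocks of the $Y_b$ are orthogonal to every functional on the list, so
\begin{equation}\label{eq:floor}
\sigma^2I\preceq\cC\preceq I .
\end{equation}

A hidden block $F$ of size $(k'-1)\times k'$ is \emph{flat} if
$\tr\Cov(Fv)\ge k'-1-\delta k$ and $\tr\Cov(F^\top u)\ge k'-\delta k$ for all unit
vectors $v,u$. If it is not flat, take a violating $v$ and any unit $u$, or a
violating $u$ and any unit $v$. Adding $u$ to $\cU_b$ and $v$ to $\cV_b$ is called
a \emph{pivot}.

Each measurement is processed in one \emph{round}. We add the measurement to the
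list, pivot until all hidden blocks are flat, and only then reveal the new
values. Thus all hidden blocks are flat at the start of every round. Moreover,
\emph{all pivots of a round are determined by the information available at its
start}.

\begin{lemma}\label{lem:pivots}
The total number of pivots is at most $4Q(\log k)/(\delta k)$.
\end{lemma}

\begin{proof}
The potential $\Phi=-\log\det\cC$ starts at $0$ and is always nonnegative. A
measurement changes $\cC$ to some $\cC-aa^\top$. By \eqref{eq:floor},
$\cC-aa^\top\succeq\sigma^2\cC$, so $1-a^\top\cC^{-1}a\ge\sigma^2$. Hence $\Phi$ grows
by at most $4\log k$.

A pivot removes one row and one column from a hidden block and conditions on
them. If $\cC_0$ is the covariance of the removed entries, then the old
determinant equals $\det\cC_0$ times the new one. So $\Phi$ drops by
$-\log\det\cC_0\ge\tr(I-\cC_0)>\delta k$.
\end{proof}

\begin{lemma}\label{lem:block}
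For each $b$, the probability that block $b$ undergoes at most $\delta k$ pivots
and $|\langle z_b,\nu(G_b)\rangle|>1/3$ is $o(1)$.
\end{lemma}

\begin{proof}
Drop the index $b$, and write $\nu=\nu(G)$ and $r=\lfloor\delta k\rfloor$. For
$j\le r$, let $v_j$ be the $j$-th vector added to $\cV$, if there is one. Let
$\cF_j$ be the information at the start of the round that adds it. If there are
at most $r$ pivots in all, let $\cF_{r+1}$ be the final information. In that case
let $v_{r+1}$ be a unit vector in the final $\cV^\perp$ with
$z\in\cV+\R v_{r+1}$.

Fix $j\le r+1$ and consider the state at the stopping time $\cF_j$. The vector
$v_j\in\cV^\perp$ is determined. The hidden block is flat and has $k'\ge k-r$
columns.

\emph{Elimination.} In bases adapted to $\cU$ and $\cV$, write
\[
G=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad
F=G_{22}-G_{21}G_{11}^{-1}G_{12},
\]
where $G_{22}$ is the hidden block and the other blocks are known. The matrix
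$G_{11}$ is almost surely invertible, by induction over rounds. Indeed, the pivots
of a round select a predetermined square submatrix of the previous Schur
complement, which has a conditional density by \eqref{eq:floor}.

Let $\nu_\cV$ and $\nu_\perp$ be the projections of $\nu$ on $\cV$ and $\cV^\perp$.
Then $\nu(F)=\nu_\perp/\|\nu_\perp\|$. Append the row $(0,\nu(F)^\top)$ to $G$ and
compute the determinant in two ways. This gives
\begin{equation}\label{eq:vol}
\|\nu_\perp\|\vol(G)=|\det G_{11}|\,\vol(F).
\end{equation}

\emph{One direction.} Let $\cE_j$ be the event, determined by $\cF_j$, that $v_j$
exists and
\[
\E[\|G\|_F^2\mid\cF_j]\le(1+\delta)k^2,\qquad
\|Ga\|\ge\|a\|/(2k)\ \text{ for all }a\in\cV .
\]
On $\cE_j$, flatness gives
\[
\|\E[G_{22}\mid\cF_j]\|_F^2\le(1+\delta)k^2-k'(k'-1-\delta k)=O(\delta k^2).
\]
The conditional mean of $F$ differs from $\E[G_{22}\mid\cF_j]$ by a matrix of rank
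at most $r$. By Weyl's inequality its singular values satisfy
$\sum_i\min\{1,\sigma_i^2/k'\}=O(\delta k)$. So for small $c_3$, the conditional law
of $F$ satisfies (a)--(c) of Lemma~\ref{lem:static} in dimension $k'\ge k/2$.

Also on $\cE_j$, we have $\|\nu_\cV\|\le2k\|G\nu_\cV\|=2k\|G\nu_\perp\|$. Hence
$1/\|\nu_\perp\|\le1+2k\|G\|_F$.

Let $\cE_j'$ be the event that $\cE_j$ holds and
$\langle\nu,v_j\rangle^2>128(\log k)/k$. Note that
$|\langle\nu,v_j\rangle|\le|\langle\nu(F),v_j\rangle|$. Apply \eqref{eq:vol}, then
Lemma~\ref{lem:static} conditionally on $\cF_j$, and then \eqref{eq:vol} again:
\[
\E\frac{\ind_{\cE'_j}}{\vol(G)}
\le\E\frac{\ind_{\cE'_j}}{|\det G_{11}|\vol(F)}
\le\Big(\frac2k\Big)^{6}\E\frac{\ind_{\cE_j}}{|\det G_{11}|\vol(F)}
\le\Big(\frac2k\Big)^{6}\E\frac{1+2k\|G\|_F}{\vol(G)} .
\]
By Lemma~\ref{lem:gauss}(ii),
\[
\Pr\big[\cE'_j\text{ and }\vol(G)\le k\,\E\vol(G)\big]=O(k^{-5/2}).
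\]
Since $\Pr[\vol(G)>k\,\E\vol(G)]\le1/k$, a union bound shows that with probability
$1-o(1)$ no $\cE'_j$ occurs.

\emph{All directions.} The conditional expectations of $\|G\|_F^2$ form a
martingale over the rounds, with mean below $k^2$ and variance at most $2k^2$. By
Doob's inequality they never exceed $(1+\delta)k^2$, with probability $1-o(1)$.
By Lemma~\ref{lem:gauss}(i), $\|G^+\|\le k$ with probability $1-o(1)$. Assume both
of these events, and that no $\cE'_j$ occurs.

We claim that every existing $v_j$ has $\langle\nu,v_j\rangle^2\le128(\log k)/k$.
Suppose this holds for the earlier vectors. Then at time $\cF_j$ we have
$\|\nu_\cV\|^2\le128c_3\le1/16$ for small $c_3$. Each unit $a\in\cV$ is therefore at
distance at least $1/2$ from $\ker G$, so $\|Ga\|\ge1/(2k)$. Thus $\cE_j$ holds, and
since $\cE'_j$ does not, the claim follows for $j$.

If there are at most $r$ pivots, then at the end
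\[
|\langle z,\nu\rangle|\le\|\nu_\cV\|+|\langle\nu,v_{r+1}\rangle|\le1/4+o(1)\le1/3.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
By Lemma~\ref{lem:pivots}, at most $4Q(\log k)/(\delta k)^2$ blocks undergo more
than $\delta k$ pivots. This is at most $p/100$ when $c\le c_3^2/400$.

For each $b$, with probability $1-o(1)$ we have $\|G_b^+\|\le k$ and
$\|G_b\nu(X_b)\|=\sigma\|Y_b\nu(X_b)\|\le2k^{-3/2}$. In that case $\nu(X_b)$ is
within $o(1)$ of $\pm\nu(G_b)$. By Lemma~\ref{lem:block}, the expected number of
$b$ with $|\langle z_b,\nu(X_b)\rangle|\ge1/2$ is at most $p/100+o(1)\cdot p$. This
is at most $p/50$ for large $k$.
\end{proof}

\section{Lower bounds for zero-sum games}\label{sec:games}

Fix an algorithm as in Theorem~\ref{thm:lower}. The random matrices below may,
with small probability, have entries outside $[-1,1]$. On such inputs we stop
the algorithm after $Q$ measurements and count the run as a failure.

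\subsection{The linear term}

This bound follows a standard argument from adaptive sensing; see, for example,
\cite{ACD13}.

\begin{lemma}\label{lem:linear}
$Q=\Omega(m/\log m)$.
\end{lemma}

\begin{proof}
Let every column of $A$ equal $e_i/2+\tau\gamma$, where $i\in[m]$ is uniform and
$\gamma\in\R^m$ is standard Gaussian. Choose $\tau=\Theta(1/\sqrt{\log m})$ so that
$\|\tau\gamma\|_\infty\le1/50$ with probability $0.99$. On that event every
$\frac1{10}$-solution has $[y]_i>1/2$. So the algorithm identifies $i$ with
probability at least $0.65$.

Fix its random bits. Its measurements are inner products of the column with
vectors $a_1,\dots,a_Q$, which we may take to be orthonormal. Let $P_i$ be the law
of the answers given $i$, and let $P_0$ be their law when the column is
$\tau\gamma$. The chain rule gives
$\mathrm{KL}(P_0\|P_i)=\E_{P_0}\sum_j[a_j]_i^2/(8\tau^2)$, whose average over $i$ is
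$Q/(8\tau^2m)$. By the inequalities of Pinsker and Jensen, $i$ is identified with
probability at most $1/m+\sqrt{Q/(16\tau^2m)}$.
\end{proof}

\subsection{Embedding null vectors in a game}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a small constant $c_4>0$, let
\[
k=\Big\lfloor\min\Big\{\frac n2,\ \frac{c_4}{\epsilon\sqrt n\log^6n}\Big\}\Big\rfloor .
\]
If $k$ is below a sufficiently large constant, then
$\min\{n^2,\sqrt n/\epsilon\}=\tilde O(n)$ and Lemma~\ref{lem:linear} suffices.
Otherwise let $p=\lfloor n/(2k)\rfloor$ and $N=pk\in[n/4,n/2]$. Take
$X_1,\dots,X_p$ as in Theorem~\ref{thm:null}.

\emph{A linear system.} Let $B\in\R^{N\times N}$ be block diagonal with blocks
$\begin{psmallmatrix}e_1^\top\\X_b/\sqrt k\end{psmallmatrix}$, and let
$\beta\in\R^N$ consist of $p$ copies of $e_1\in\R^k$. The solution $z^\star$ of
$Bz=\beta$ has blocks $\nu(X_b)/[\nu(X_b)]_1$. Each of its coordinates is either
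$1$ or a standard Cauchy variable. Truncating at $1000N$ and applying Markov's
inequality shows that $\|z^\star\|_1\le R$ with probability $0.99$, for some fixed
$R=\Theta(N\log N)$.

\emph{The game.} Let $\Psi$ be a uniformly random orthogonal $N\times N$ matrix,
and set
\[
A=\frac{\sqrt N}{\lambda}\begin{pmatrix}\Psi\\-\Psi\end{pmatrix}
\Big(\begin{pmatrix}B&-B\end{pmatrix}-\frac{\beta\one^\top}R\Big)
\in\R^{2N\times2N}.
\]
With probability $0.99$, all vectors $\pm Be_j-\beta/R$ have norm
$O(\sqrt{\log N})$. By concentration on the sphere, a suitable
$\lambda=O(\log N)$ then puts all entries of $A$ in $[-1,1]$ with probability
$0.99$. Duplicate rows and columns to reach size $m\times n$. Given $\Psi$, a
linear measurement of $A$ costs one linear measurement of $(X_1,\dots,X_p)$.

For $x=(x^+,x^-)\in\Delta^{2N}$ and $z=R(x^+-x^-)$,
\[
\max_i[Ax]_i=\frac{\sqrt N}{\lambda R}\|\Psi(Bz-\beta)\|_\infty
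\ge\frac{\|Bz-\beta\|}{\lambda R}.
\]
When $\|z^\star\|_1\le R$, the value of the game is $0$. So with probability at
least $0.6$ the algorithm yields $z=(z_1,\dots,z_p)$ with
$\|Bz-\beta\|\le\lambda R\epsilon$. For small $c_4$, our choice of $k$ gives
$2(\lambda R\epsilon)^2/p\le1/(k\log^8k)$. Hence, on this event, at least half of
the blocks satisfy
\begin{equation}\label{eq:res}
\|X_bz_b\|\le\log^{-4}k\qquad\text{and}\qquad|[z_b]_1-1|\le1/4 .
\end{equation}

\emph{Recovering null vectors.} Suppose \eqref{eq:res} holds and $X_b$ satisfies
the bounds in Lemma~\ref{lem:gauss}(i). Write $z_b=t\,\nu(X_b)+X_b^+X_bz_b$. The
second term has norm at most $\sqrt k/\log^3k$, and its first coordinate has
magnitude at most $\log^{-2}k\le1/4$. Thus $|t\,[\nu(X_b)]_1|\ge1/2$, which gives
$|t|\ge\sqrt k/(2\log k)$. It follows that
$|\langle z_b/\|z_b\|,\nu(X_b)\rangle|\ge1/2$.

The expected number of such blocks is at least $(0.3-o(1))p>p/50$.
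Theorem~\ref{thm:null} now forces
\[
Q>\frac{cNk}{\log^3k}=\Omega\Big(\frac{\min\{n^2,\sqrt n/\epsilon\}}{\log^9n}\Big).
\]
Together with Lemma~\ref{lem:linear}, this proves the theorem.
\end{proof}

\appendix
\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Let $\epsilon'=\epsilon/60$. The hypothesis says
\[
A'x\le(s+\epsilon')\one,\qquad A'^\top y\ge(s-\epsilon')\one,\qquad
\|y\|_1\le\|x\|_1+\epsilon'.
\]
The entries of $A'$ lie in $[1/2,1]$. So
$s\le\|y\|_1+\epsilon'\le\|x\|_1+2\epsilon'$, and $z\in\Delta^d$ gives
$\|x\|_1\ge1/3-\epsilon'\ge0.3$. Also
$\|y\|_1\ge s-\epsilon'\ge\|x\|_1/2-2\epsilon'>0$.

Let $\mu=\min_j[A'^\top y]_j/\|y\|_1\in[1/2,1]$. Then
\[
\max_i[A'x]_i\le s+\epsilon'\le\mu\|y\|_1+2\epsilon'\le\mu\|x\|_1+3\epsilon'.
\]
The normalized pair thus has gap at most $10\epsilon'$ for $A'$, and at most
$40\epsilon'\le\epsilon$ for $A$.
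\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(i) We have $\|G^+\|_F^2=\sum_iD_i^{-2}$, where $D_i$ is the distance from row $i$
to the span of the other rows. Each $D_i^2$ is chi-squared with two degrees of
freedom, so its density is at most $1/2$. Hence all $D_i^2\ge k^{-2}$ with
probability $1-O(1/k)$, and $\E[D_i^{-2}\ind\{D_i^2\ge k^{-2}\}]\le1+\log k$.
Markov's inequality gives the first bound. By symmetry among the columns,
$\|e_1^\top G^+\|^2/\|G^+\|_F^2$ and $[\nu(G)]_1^2$ both have mean $1/k$. So both
are at most $(\log^2k)/k$ with probability $1-o(1)$.

(ii) By Gram--Schmidt, $\vol(G)$ is distributed as $\prod_{i=2}^k\chi_i$ for
independent chi variables. Since $\E[1/\chi_i]=1/\E[\chi_{i-1}]$, we get
\[
\E[\vol(G)]\cdot\E[1/\vol(G)]=\E[\chi_k]/\E[\chi_1]\le2\sqrt k .
\]
The radius $\|G\|_F$ is independent of $G/\|G\|_F$, and $1/\vol(G)$ decreases with
the radius. Hence $\E[\|G\|_F/\vol(G)]\le k\,\E[1/\vol(G)]$. The product in (ii)
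is therefore at most $2\sqrt k\,(1+2k^2)\le6k^{5/2}$.
\end{proof}

\end{document}
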